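# Exact Limits of Control Barrier Function Methods for Convex Rigid Sets with Bounded-Input Integrator Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many control barrier functions (CBFs), smooth and nonsmooth, have been proposed for keeping convex sets apart. This paper determines how much such methods can guarantee. We consider two compact convex rigid sets whose relative position follows an integrator chain of any order, with inputs and obstacle motion bounded in convex sets. The initial states form an envelope: a convex set of positions, convex sets of derivatives containing zero, and all orientations. We give an exact max-min formula for the clearance that a continuous controller can guarantee. One separating plane and a constant input are optimal, and each rotating body counts as its circumscribed ball. Nonsmooth CBFs that certify all Filippov solutions obey the same bound. An explicit smooth CBF approaches it when the controller's authority strictly exceeds the obstacle's. For order at most two and a static obstacle (with zero acceleration admissible at order two), we also find the optimum over all controllers. There the max-min becomes a min-max and, if rotation may be arbitrarily fast, the inscribed ball replaces the circumscribed one. In particular, we obtain the maximal safe set of a double integrator around any compact convex obstacle, in any dimension.

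## I. Introduction

A safety filter is useful only on the states from which it can prevent a collision. Control barrier functions (CBFs) certify such states and turn the certificate into a convex constraint on the input [1]. For robots with extended bodies, there are CBFs that use the true convex shape in place of a bounding ball. They rely on nonsmooth CBFs (NCBFs) [2], [3], on strict convexity of one body [4]–[6], or on smoothing the sets.

Usevitch and Sahleen [7] took the last route. They asked whether set-valued safety can be achieved without NCBFs, and built a differentiable distance from log-sum-exp approximations. Their safety theorem assumes that a feasible Lipschitz controller exists. They leave multi-robot systems of high relative degree to future work.

This paper asks the question behind theirs: *with bounded inputs, when does a smooth CBF for convex sets exist, and what could any other method do better?* We answer it exactly for rigid sets with integrator dynamics.

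Let $\varphi(x,n)$ be the gap left after braking from state $x$ against the supporting plane with normal $n$. Let $\rho_{\rm out}$ and $\rho_{\rm in}$ be the circumradius and inradius of the body about its reference point. For an envelope $X$ of initial states containing every orientation (Definition 2), the answer is given by two numbers:

$$
\underbrace{\max_{n}\ \inf_{x\in X}\varphi(x,n)-\rho_{\rm out}}_{\text{continuous controllers}}
\qquad\text{and}\qquad
\underbrace{\inf_{x\in X}\ \max_{n}\varphi(x,n)-\rho_{\rm in}}_{\text{all controllers}} .
$$

Both are cut off below at zero, and the second is capped by the least initial distance. The contributions are the following.

- We prove the first formula in every dimension $N\ge2$, for every relative degree, and with unknown bounded obstacle motion (Theorem 1). For this worst-case guarantee, the true shape gives no advantage over a bounding ball. We deduce an exact criterion for many double-integrator agents with common isotropic bounds in any static environment (Corollary 1).
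- We show that the first formula also bounds smooth CBFs and NCBFs in the Filippov sense. An explicit smooth CBF approaches it if the relative degree is one or the controller's authority strictly exceeds the obstacle's (Theorem 2).
- We prove the second formula for a static obstacle, unrestricted rotation rate, and relative degree at most two, with zero acceleration admissible at degree two (Theorem 3). The same argument gives the maximal safe sets of translating double integrators and Dubins vehicles around one convex obstacle.
- For translating double integrators and a static obstacle, we characterize what continuous controllers achieve on an arbitrary compact set of initial states (Theorem 4).

At relative degree two, $\varphi$ is the braking barrier of [8], [9]. Trende and Ögren [9] optimize over its normal and prove that this is sufficient for safety. In [10] they prove maximality for a Dubins car and a half-plane. Constant evasive accelerations are studied for disk obstacles in [11] and are familiar in vehicle dynamics [12]. The new point in Theorem 3 is necessity for every convex obstacle: a state that no plane certifies is an inevitable collision state in the sense of [13].

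Qualitative obstructions to continuous feedback are known for obstacle avoidance [14], attitude control [15], and invariance of a given set [16], [17]. Their persistence under Filippov regularization is known in stabilization [18]. The closest precursor of Theorem 1 is the fixed-point argument of Barabanova and Subbotin [19], which compares continuous and open-loop evasion of a convex target at a single time; see also [20]. Here the critical time depends on the plane and the orientations do not form a convex set, so we use an intersection number instead.

Section II states the problem, and Section III contains the results. Section IV works out examples, and Section V concludes. The lemmas are proved in the Appendix.

## II. Notation and Problem Formulation

Let $N\ge2$. The unit sphere and closed unit ball of $\mathbb R^N$ are $\mathbb S$ and $\mathbb B$. Sums and differences of sets are taken elementwise. We write $s_+=\max(s,0)$, and $\sigma_K(n)=\max_{y\in K}n^\top y$ for the support function. All compact convex sets are nonempty.

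### A. Problem Formulation

Two sets are disjoint exactly when their difference set omits the origin. We consider difference sets of the form

$$
D=z+R_1E_1+R_2E_2-O,\qquad d=\operatorname{dist}(0,D). \tag{1}
$$

Here $z\in\mathbb R^N$ is the relative position, $R_i\in SO(N)$, and $E_1,E_2,O$ are compact convex sets with $0\in E_i$. The number $d$ is the distance between the two original sets. The form (1) covers three situations:

- a rigid ego set and a translating obstacle ($E_2=\{0\}$);
- two rigid agents ($O=\{0\}$, and $-E_2$ is the second body);
- two translating sets ($E_1=E_2=\{0\}$, and $O$ is the difference of their shapes), which we call the *translating case*.

Define

$$
\rho_i=\max_{e\in E_i}\|e\|,\qquad \rho_{\rm out}=\rho_1+\rho_2,\qquad \rho_{\rm in}=\sum_{i=1}^2\min_{n\in\mathbb S}\sigma_{E_i}(n).
$$

Then $\rho_{\rm in}\mathbb B\subseteq R_1E_1+R_2E_2\subseteq\rho_{\rm out}\mathbb B$. Each $E_i$ contains a segment of length $\rho_i$ starting at $0$, so

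$$
\bigcup_{R_1,R_2}(R_1E_1+R_2E_2)=\rho_{\rm out}\mathbb B. \tag{2}
$$

The dynamics have relative degree $r\ge1$:

$$
z^{(r)}=u-w,\qquad \dot R_i=\Omega_iR_i,\qquad u\in U,\quad w\in W. \tag{3}
$$

The sets $U,W\subset\mathbb R^N$ are compact and convex. The obstacle chooses $w$. The controller chooses $u$ and the skew-symmetric matrices $\Omega_i$. Inputs are measurable and locally bounded, and no uniform bound is placed on $\Omega_i$. The state is $x=(z_0,\dots,z_{r-1},R_1,R_2)$, where $z_k=z^{(k)}$.

**Definition 1.** A *controller* on a set $X$ of states assigns a solution $x(\cdot)$ of (3) on $[0,\infty)$ to each initial state $x\in X$ and each signal $w(\cdot)$. It is *continuous* if, for constant signals $w$, the map $(x,w,t)\mapsto x(t)$ is continuous on $X\times W\times[0,\infty)$. Its *clearance* is the infimum of $d(x(t))$ over all its solutions and all $t\ge0$.

Every locally Lipschitz feedback with complete solutions gives a continuous controller. It may depend on time, on $w$, or on continuously initialized internal states. Our upper bounds therefore cover Lipschitz controllers obtained from high-order CBFs, backup CBFs, or learning. They also cover any vehicle whose motions are among the solutions of (3), such as a unicycle with bounded speed ($r=1$) or a quadrotor with bounded thrust ($r=2$).

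**Definition 2.** An *envelope* is a set $X=Z_0\times\dots\times Z_{r-1}\times SO(N)^2$, with each $Z_k$ compact and convex, such that at least one of the following holds:

- (E1) $0\in Z_k$ for $1\le k\le r-1$ (no condition if $r=1$);
- (E2) $r=2$ and $W\subseteq U$.

Envelopes arise when a filter restricts only the speed until an obstacle comes within a given range. At that moment it must handle every orientation and every allowed velocity.

**Problem 1.** Find the best clearance on $X$ for continuous controllers, for smooth and nonsmooth CBFs, and for arbitrary controllers.

## III. Main Results

For $n\in\mathbb S$, let $a(n)=\sigma_U(n)-\sigma_W(n)$, and fix $u_n\in U$ with $n^\top u_n=\sigma_U(n)$. Define

$$
P(x,n,t)=\sum_{k=0}^{r-1}\frac{t^k}{k!}\,n^\top z_k+\frac{t^r}{r!}\,a(n)-\sigma_O(n),\qquad
\varphi(x,n)=\inf_{t\ge0}P(x,n,t).
$$

The value $-\infty$ is allowed. If $r=2$ and $a(n)>0$, then

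$$
\varphi(x,n)=n^\top z_0-\sigma_O(n)-\frac{(-n^\top z_1)_+^2}{2a(n)}. \tag{4}
$$

Set

$$
\Phi=\max_{n\in\mathbb S}\inf_{x\in X}\varphi(x,n),\qquad V(x)=\max_{n\in\mathbb S}\varphi(x,n).
$$

Both maxima exist by upper semicontinuity in $n$.

We use two elementary facts. First, by Taylor's formula, the constant input $u\equiv u_n$ gives, for every $w(\cdot)$,

$$
n^\top z(t)-\sigma_O(n)\ge P(x(0),n,t). \tag{5}
$$

Second, for every $n\in\mathbb S$,

$$
d(x)\ge\min_{y\in D}n^\top y=n^\top z-\sigma_O(n)-\sum_{i=1}^2\sigma_{E_i}(-R_i^\top n). \tag{6}
$$

When $d(x)>0$, let $\nu(x)\in\mathbb S$ be the direction of the unique least-norm point of $D$. This point depends continuously on $x$, and (6) holds with equality for $n=\nu(x)$.

### A. Optimal Clearance of Continuous Controllers

Each direction $n$ has a worst initial state and a worst time. The first lemma chooses them continuously.

**Lemma 1.** Let $X$ be an envelope and let $\gamma>\Phi$ be real. There are continuous maps $\tau:\mathbb S\to[0,\infty)$, $\hat z_k:\mathbb S\to Z_k$ and $\hat w:\mathbb S\to W$ with the following property. For each $n$, every solution of (3) with $z_k(0)=\hat z_k(n)$ for all $k$ and $w\equiv\hat w(n)$ satisfies

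$$
n^\top z(\tau(n))-\sigma_O(n)<\gamma. \tag{7}
$$

Inequality (7) alone does not force a collision. The controller may swerve, so that a different plane separates the sets, or it may turn a narrow side toward the obstacle. The second lemma shows that a continuous controller must fail to do either in some run.

**Lemma 2.** Fix $e_1,e_2\in\mathbb S$. Let

$$
(\mu,Q_1,Q_2):\mathbb S\times SO(N)^2\times[0,1]\to\mathbb S\times SO(N)^2
$$

be continuous. Suppose that $Q_i(n,R_1,R_2,0)=R_i$ and that $\mu(\cdot,0)$ is homotopic to a constant map. Then at some point $(n,R_1,R_2,1)$,

$$
\mu=n,\qquad Q_1e_1=Q_2e_2=-n.
$$

**Theorem 1.** Let $X$ be an envelope. The largest clearance of a continuous controller on $X$ is

$$
c^*=(\Phi-\rho_{\rm out})_+.
$$

It is attained by $u\equiv u_n$ and $\Omega_i\equiv0$, where $n$ attains $\Phi$.

Moreover, for each real $\gamma>\Phi$ there is a time $T$ such that every continuous controller has a solution, with $w$ constant, satisfying $d(x(t))\le(\gamma-\rho_{\rm out})_+$ at some $t\le T$. In particular, if $\Phi<\rho_{\rm out}$, every continuous controller has a colliding solution.

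*Proof.* By (5) and (6), the stated constant input has clearance at least $c^*$. It remains to prove the second assertion, since letting $\gamma\downarrow\Phi$ then gives the upper bound.

Take the maps of Lemma 1, put $T=\max\tau$, and fix a continuous controller. If some solution with constant $w$ has $d=0$ by time $T$, we are done. Assume that none does. Then $d>0$ on $X$, so by (2) the convex set

$$
C=Z_0+\rho_{\rm out}\mathbb B-O
$$

omits the origin.

Given $(n,R_1,R_2,s)$, run the controller from $(\hat z_0(n),\dots,\hat z_{r-1}(n),R_1,R_2)$ against $w\equiv\hat w(n)$ until time $s\tau(n)$. Let $\mu$ be the value of $\nu$ at that time, and let $Q_1,Q_2$ be the orientations. These maps are continuous.

At $s=0$ we have $Q_i=R_i$, and $\mu$ is the normalization of a continuous map into $C$. Contracting $C$ to one of its points shows that $\mu(\cdot,0)$ is homotopic to a constant.

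Choose $e_i\in\mathbb S$ with $\rho_ie_i\in E_i$. Lemma 2 gives a direction $n$ and an associated run in which $\nu=n$ and $Q_ie_i=-n$ at time $\tau(n)$. Then $\sigma_{E_i}(-Q_i^\top n)=\sigma_{E_i}(e_i)=\rho_i$. Equality in (6), together with (7), gives

$$
d(x(\tau(n)))=n^\top z(\tau(n))-\sigma_O(n)-\rho_{\rm out}<\gamma-\rho_{\rm out}.\qquad\blacksquare
$$

The optimal controller does not rotate, and the upper bound allows arbitrarily fast rotation. Hence $c^*$ is the same under any constraint on $\Omega_i$ that allows $\Omega_i=0$.

With isotropic bounds, the theorem extends to many agents and nonconvex environments. Clearance now means the infimum of all agent-agent and agent-environment distances.

**Corollary 1.** Consider finitely many agents $p_i+R_iE_i$, where $E_i\ni0$ is compact and convex with circumradius $\rho_i$ about $0$. Let $\ddot p_i=u_i$ with $\|u_i\|\le\bar a$, and let $\overline S$ be a closed static unsafe set. Each agent may start anywhere in a nonempty compact set $\Pi_i$, with any orientation and any velocity of norm at most $\bar v$, where $\bar a,\bar v>0$. Put $b=\bar v^2/(2\bar a)$.

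A continuous controller with positive clearance, centralized or not, exists if and only if the sets $\Pi_i+(b+\rho_i)\mathbb B$ are pairwise disjoint and do not meet $\overline S$.

*Proof.* For sufficiency, apply $u_i=-(\bar a/\bar v)\dot p_i(0)$ until time $\bar v/\bar a$, and zero afterwards. Each $p_i$ stops within distance $b$. The sets in the statement are compact, so the clearance is positive.

For necessity, fix $p_i\in\Pi_i$, $p_j\in\Pi_j$, and the initial states of all other agents. Give agents $i$ and $j$ the velocities $\pm z_1/2$. This yields a continuous controller for (3) with

$$
Z_0=\{p_i-p_j\},\quad Z_1=2\bar v\,\mathbb B,\quad U=2\bar a\,\mathbb B,\quad W=O=\{0\}.
$$

By (4), $\Phi=\|p_i-p_j\|-2b$. Theorem 1 requires this to exceed $\rho_i+\rho_j$. For one agent and a point $o\in\overline S$, the same argument gives $\|p_i-o\|-b>\rho_i$. ∎

### B. Smooth and Nonsmooth Barrier Functions

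**Definition 3.** A *smooth CBF certifying clearance $c$ on $X$* is a continuous function $h$ on the state space, continuously differentiable near $\{h\ge0\}$, such that $X\subseteq\{h>0\}\subseteq\{d\ge c\}$ and

$$
\sup_{u\in U,\ \Omega_1,\Omega_2}\ \min_{w\in W}\ \dot h\ge-\alpha(h)\quad\text{on }\{h\ge0\}
$$

for some locally Lipschitz extended class-$\mathcal K$ function $\alpha$.

An NCBF in the sense of [2] and [4, Def. 3.6] certifies all Filippov solutions of a measurable feedback. Let $k$ be a measurable, locally bounded state feedback with values $(u,\Omega_1,\Omega_2)$, where $u\in U$. Let $\mathcal F_\delta(x)$ be the closed convex hull of the essential range of $k$ on the open $\delta$-ball about $x$. A *Filippov solution* is a solution of (3) whose input lies in $\bigcap_{\delta>0}\mathcal F_\delta(x(t))$ for almost every $t$.

**Theorem 2.** Let $X$ be an envelope and let $c>0$.

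1. If a smooth CBF certifies clearance $c$ on $X$, then $c\le c^*$.
2. If all Filippov solutions from $X$ of a measurable, locally bounded state feedback satisfy $d\ge c$, for every constant $w\in W$, then $c\le c^*$.
3. If $c<c^*$, and either $r=1$ or $W\subset\operatorname{int}U$, then a smooth CBF certifies clearance $c$ on $X$.

*Proof.* 1) At each point of the open set $\{h>0\}$, some input satisfies $\min_w\dot h>-\alpha(h)-h$. The same input works on a neighborhood of that point. The inequality is preserved under convex combinations of inputs, so a partition of unity gives a smooth feedback satisfying it on $\{h>0\}$.

By comparison, $h$ stays above a positive constant on each bounded time interval. The $z_k$ stay bounded there, and $SO(N)$ is compact. Solutions are therefore complete and remain in $\{h>0\}$. They form a continuous controller with clearance at least $c$, and Theorem 1 applies.

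2) Average $k$ against a smooth probability kernel supported in the $\varepsilon$-ball. This gives a smooth feedback $k_\varepsilon$ with $k_\varepsilon(x)\in\mathcal F_\varepsilon(x)$, and hence a continuous controller.

Fix $\gamma>\Phi$. Theorem 1 gives solutions $x_\varepsilon$, constants $w_\varepsilon$, and times $t_\varepsilon\le T$ with $d(x_\varepsilon(t_\varepsilon))\le(\gamma-\rho_{\rm out})_+$. The time $T$ does not depend on $\varepsilon$. On $[0,T]$ these solutions lie in a common compact set, and their inputs are uniformly bounded for $\varepsilon\le1$.

Along a sequence $\varepsilon\to0$, the solutions converge uniformly, the inputs converge weakly in $L^2$, and $w_\varepsilon,t_\varepsilon$ converge. The limit $x(\cdot)$ solves (3), because (3) is affine in the inputs. For each $\delta>0$, eventually $k_\varepsilon(x_\varepsilon(t))\in\mathcal F_\delta(x(t))$ for all $t\le T$. By Mazur's lemma the limiting input lies in $\mathcal F_\delta(x(t))$ almost everywhere. Thus $x(\cdot)$ is a Filippov solution from $X$, and $c\le(\gamma-\rho_{\rm out})_+$. Let $\gamma\downarrow\Phi$.

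3) Let $n$ attain $\Phi$, and put $q(x,t)=P(x,n,t)-\rho_{\rm out}-c$. Then $q\ge c^*-c>0$ on $X\times[0,\infty)$. By (6), $d(x)\ge q(x,0)+c$.

If $r=1$, finiteness of $\Phi$ forces $a(n)\ge0$, and $h(x)=q(x,0)$ works with the input $u_n$.

Otherwise $a(n)>0$. On $G=\{x:q(x,t)>0\text{ for all }t\ge0\}$ define

$$
I(x)=\int_0^\infty\frac{dt}{q(x,t)^2},\qquad h(x)=\frac1{I(x)}-\delta, \tag{8}
$$

and put $h=-\delta$ outside $G$. Near each point of $G$ we have $q\ge\varepsilon(1+t)^r$ for some $\varepsilon>0$. Thus $G$ is open, and $I$ is smooth on $G$ by dominated convergence. At a boundary point of $G$, the polynomial $q(x,\cdot)$ has a zero in $[0,\infty)$, so $I\to\infty$ there by Fatou's lemma. Hence $h$ is continuous. Choose $0<\delta<\min_X1/I$, so that $X\subseteq\{h>0\}\subseteq G\subseteq\{d\ge c\}$.

For fixed $t$, the derivative of $q(\cdot,t)$ along (3) is

$$
\partial_tq+\big(n^\top(u-w)-a(n)\big)\frac{t^{r-1}}{(r-1)!}.
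$$

Differentiating (8) under the integral and minimizing over $w$ gives

$$
\min_{w\in W}\dot h=\frac{q(x,0)^{-2}+\big(n^\top u-\sigma_U(n)\big)\Gamma(x)}{I(x)^2},\qquad
\Gamma(x)=\int_0^\infty\frac{2\,t^{r-1}\,dt}{(r-1)!\,q(x,t)^3}. \tag{9}
$$

This is positive for $u=u_n$. ∎

Under the hypothesis of part 3, the question of [7] thus has a sharp answer on envelopes. Smooth CBFs guarantee the same supremal clearance as Filippov NCBFs, and a bounding ball with a single plane already achieves it.

### C. The Maximal Safe Set

We now drop continuity. For a single path, the intermediate value theorem takes the place of Lemma 2.

**Lemma 3.** Let $z:[0,\infty)\to\mathbb R^N$ and $\tau:\mathbb S\to[0,\infty)$ be continuous. If $n^\top z(\tau(n))-\sigma_O(n)\le\gamma$ for all $n\in\mathbb S$, then $\operatorname{dist}(z(t),O)\le\gamma_+$ for some $t$.

**Theorem 3.** Let $W=\{0\}$. Suppose that $r=1$, or that $r=2$ and $0\in U$.

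1. In the translating case, the largest clearance achievable from a state $x$ is $V(x)_+$, and a constant input attains it. If $r=2$ and $0\in\operatorname{int}U$, collision can be avoided for all time from $x$ if and only if $V(x)>0$.
2. For general $E_1,E_2$, let $X=Y\times SO(N)^2$ with $Y$ nonempty and compact, and put $d_0=\min_Xd$. The supremum of the clearances of all controllers on $X$ is

$$
\min\Big\{d_0,\ \Big(\inf_{x\in X}V(x)-\rho_{\rm in}\Big)_+\Big\}.
$$

*Proof.* 1) Let $n$ attain $V(x)$. By (5) and (6), the input $u_n$ has clearance at least $V(x)_+$.

Conversely, the singletons $Z_k=\{z_k\}$ define an envelope with $\Phi=V(x)$. For $\gamma>V(x)$, Lemma 1 shows that every solution from $x$ satisfies (7) for all $n$ simultaneously. Lemma 3, followed by $\gamma\downarrow V(x)$, gives

$$
\inf_{t\ge0}\operatorname{dist}(z(t),O)\le V(x)_+. \tag{10}
$$

If $r=2$ and $0\in\operatorname{int}U$, the minimizer $\tau(n)=(-n^\top z_1)_+/\sigma_U(n)$ of $P(x,n,\cdot)$ is continuous in $n$. Every solution satisfies $n^\top z(t)-\sigma_O(n)\le P(x,n,t)$, so Lemma 3 applies with $\gamma=V(x)$. Thus $V(x)\le0$ forces a collision in finite time.

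2) Since $D\supseteq z+\rho_{\rm in}\mathbb B-O$, we have $d\le(\operatorname{dist}(z,O)-\rho_{\rm in})_+$. Together with (10) and the value of $d$ at time zero, this gives the upper bound.

For the lower bound we may assume $d_0>0$. By (2), $\operatorname{dist}(z_0,O)\ge d_0+\rho_{\rm out}$ on $X$. From $x$, apply $u_n$ with $n$ attaining $V(x)$. During $[0,\eta]$, rotate each body to an orientation minimizing $\sigma_{E_i}(-R_i^\top n)$, and then hold it fixed.

For $t\le\eta\le1$ we have $d\ge d_0-L\eta$, where $L$ bounds $\|\dot z\|$ on $[0,1]$ uniformly over $X$. For $t\ge\eta$, (5) and (6) give $d\ge V(x)-\rho_{\rm in}$. Let $\eta\to0$. ∎

This controller chooses a plane once and remembers it. When the value in part 2 exceeds $c^*$ on an envelope, Theorem 2 shows that no state feedback can match it along all Filippov solutions.

Lemma 3 also settles the Dubins vehicle.

**Corollary 2.** Let a point move in $\mathbb R^N$ at unit speed with $\|\ddot z\|\le\kappa$, where $\kappa>0$. It starts at $z_0$ with heading $e\in\mathbb S$. Its largest clearance from a static compact convex set $O$ is

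$$
\Big(\max_{n\in\mathbb S}\Big[n^\top z_0-\sigma_O(n)-\frac{1-\sqrt{1-(-n^\top e)_+^2}}{\kappa}\Big]\Big)_+.
$$

*Proof.* Let $\theta$ be the angle between $e$ and $n$, and put $\tau(n)=(\theta-\pi/2)_+/\kappa$. The angle between $\dot z$ and $n$ is $\kappa$-Lipschitz in time. Hence

$$
n^\top z(\tau(n))-\sigma_O(n)\le n^\top z_0-\sigma_O(n)+\int_0^{\tau(n)}\cos(\theta-\kappa t)\,dt.
$$

The right side equals the bracket in the statement, so Lemma 3 gives the upper bound. To attain it, take a maximizing $n$, turn toward it at full rate until time $\tau(n)$, and then go straight. ∎

### D. Arbitrary Sets of Initial States

On an envelope, a constant normal is optimal among continuous controllers. On other sets the normal may have to vary with the state. For translating double integrators, nothing more is needed.

**Theorem 4.** Consider the translating case with $r=2$, $W=\{0\}$ and $0\in\operatorname{int}U$. For any nonempty compact set $X$, the supremum of the clearances of continuous controllers is

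$$
\Big(\sup_{\substack{n:X\to\mathbb S\\ \text{continuous}}}\ \min_{x\in X}\varphi(x,n(x))\Big)_+.
$$

*Proof.* Given $n(\cdot)$, apply from $x$ the constant input that maximizes $n(x)^\top u-\varepsilon\|u\|^2$ over $U$. This input is continuous in $x$, and $n(x)^\top u\to\sigma_U(n(x))$ uniformly as $\varepsilon\to0$. Formula (4) then gives the lower bound.

For the upper bound we may replace $O$ by $O+c\mathbb B$ with $c\ge0$. It therefore suffices to show that a continuous controller with clearance $\delta>0$ yields a continuous $n(\cdot)$ with $\varphi(x,n(x))>0$. We carry a normal backward along each solution.

Let $a_0=\min_{\mathbb S}\sigma_U>0$, and fix $T>\max_X\|z_1\|/a_0$. Let $L$ bound $\|\dot z(t)\|+T\max_{u\in U}\|u\|$ over all solutions and all $t\le T$. Put $s_0=\delta/(2L)$, and choose $\gamma>0$ with

$$
4\gamma\le\delta,\qquad 4\gamma+4\gamma LT/\delta\le a_0s_0^2/4. \tag{11}
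$$

Along a solution, write $f_t(n,s)=P(x(t),n,s)$ for $0\le s\le T-t$. This expression is defined and positively homogeneous for all $n\in\mathbb R^N$. Call $n\in\mathbb S$ *admissible at $t$* if $f_t(n,\cdot)\ge\gamma$. Call it *good at $t$* if, in addition, $f_t(n,0)\ge2\gamma$.

*Backward step.* Let $L\eta\le\gamma$, and let $n$ be good at $t+\eta$. Since $n^\top u\le\sigma_U(n)$, for $s\ge\eta$ we have

$$
f_t(n,s)\ge f_{t+\eta}(n,s-\eta)\ge\gamma.
$$

In particular $f_t(n,\eta)\ge f_{t+\eta}(n,0)\ge2\gamma$. For $s\le\eta$ it follows that $f_t(n,s)\ge2\gamma-L\eta\ge\gamma$. So $n$ is admissible at $t$.

*Repair step.* Let $n$ be admissible at $t$. Put

$$
\theta=\frac{(4\gamma-f_t(n,0))_+}{\delta}\le\frac{3\gamma}{\delta}\le\frac34,\qquad y=n+\theta\,\nu(x(t)).
$$

We claim that $y/\|y\|$ is good at $t$. This is clear if $\theta=0$, so let $\theta>0$. Subadditivity of $\sigma_O$, the Lipschitz bound on $\sigma_U$, and $d\ge\delta$ give

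$$
f_t(y,s)\ge f_t(n,s)+\theta(\delta-Ls).
$$

Hence $f_t(y,0)\ge4\gamma$. For $s\le s_0$ we get $f_t(y,s)\ge\gamma+\theta\delta/2\ge(1+\theta)\gamma$. For $s\ge s_0$ we use the fact that $f_t(n,\cdot)$ is quadratic:

$$
f_t(n,s)=2f_t(n,s/2)-f_t(n,0)+\sigma_U(n)\frac{s^2}{4}\ge\frac{a_0s_0^2}{4}-2\gamma.
$$

By (11), this gives $f_t(y,s)\ge2\gamma$. Since $0<\|y\|\le1+\theta\le2$, the claim follows.

The normal $\nu(x(T))$ is good at $T$. Alternate the two steps along a fixed grid of $[0,T]$ with mesh at most $\gamma/L$. Each step is continuous in the initial state, so we obtain a continuous $n(x)$ that is admissible at time $0$. The minimum of $P(x,n(x),\cdot)$ over $[0,\infty)$ is attained in $[0,T]$. Therefore $\varphi(x,n(x))\ge\gamma$. ∎

### E. Computing Safe Inputs by Convex Optimization

By (9), the safety filter for the barrier (8) is the convex program

$$
\min_{u\in U}\|u-u_{\rm nom}\|^2\quad\text{s.t.}\quad
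n^\top u\ge\sigma_U(n)-\frac{q(x,0)^{-2}+I(x)^2\alpha(h(x))}{\Gamma(x)}. \tag{12}
$$

It has one barrier constraint and does not require measuring $w$. The input $u_n$ satisfies that constraint strictly wherever $h\ge0$.

Maximizing $\varphi(x,\cdot)$ over the sphere is a nonconvex problem. When $U$ is a polytope, it splits into finitely many convex ones.

**Lemma 4.** Let $r=2$ and $W=\{0\}$, and let $U$ be a polytope. Then

$$
V(x)_+=\max_{u\text{ vertex of }U}\ \inf\big\{\|z_0+tz_1+su-o\|:\ t\ge0,\ t^2\le2s,\ o\in O\big\}.
$$

For a polytope $O$, each inner problem is a second-order cone program. In the translating case with $0\in\operatorname{int}U$, membership in the maximal safe set can thus be decided without gridding the state space.

## IV. Examples

The examples are evaluated in closed form; no numerical simulation is used. The ego set is a $2\,\mathrm m\times0.4\,\mathrm m$ rectangle rotating about its center, so $\rho_{\rm out}\approx1.02\,\mathrm m$ and $\rho_{\rm in}=0.2\,\mathrm m$. The obstacle is a point at range $\ell$, so $O=\{0\}$ and $z_0=\ell e$ with $e\in\mathbb S$. We ask which ranges allow positive clearance from every orientation.

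**Example 1 (acceleration control).** Let $r=2$, $U=\bar a\mathbb B$, $W=\{0\}$, $Z_1=\bar v\mathbb B$, and $b=\bar v^2/(2\bar a)\ge\rho_{\rm in}$. By (4), $\Phi=\ell-b$.

For any velocity $z_1$, choose a unit vector $e'\perp e$ with $e'^\top z_1\ge0$. For $0\le s\le1$, the normal $n=se+\sqrt{1-s^2}\,e'$ gives $\varphi\ge\ell s-bs^2$. For the head-on velocity, $\varphi=\ell s-bs_+^2$ for every normal, where $s=n^\top e$. Hence

$$
\inf_XV=\max_{0\le s\le1}(\ell s-bs^2).
$$

Continuous controllers therefore need $\ell>b+\rho_{\rm out}$. Arbitrary controllers need only $\ell>\max\{\rho_{\rm out},2\sqrt{b\rho_{\rm in}}\}$. The first threshold grows quadratically with the speed, and the second only linearly.

**Example 2 (velocity control).** Let $r=1$. The robot has speed at most $1\,\mathrm{m/s}$, and the obstacle approaches at a known $4\,\mathrm{m/s}$. In the obstacle's frame, $U=\mathbb B-4e$ and $W=\{0\}$. Then $\varphi=\ell\,n^\top e$ if $n^\top e\le1/4$, and $\varphi=-\infty$ otherwise. So $\Phi=V=\ell/4$, and the whole gap between the two classes comes from rotation.

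| Threshold range | Continuous controllers, smooth CBFs, Filippov NCBFs | All controllers (unrestricted rotation rate) |
|---|---|---|
| Example 1, $\bar v=10\,\mathrm{m/s}$, $\bar a=5\,\mathrm{m/s^2}$ | 11.02 m | 2.83 m |
| Example 2 | 4.08 m | 1.02 m |

**Remark 1.** These are worst-case thresholds. They do not say how many states fail, and a shape-aware CBF may certify particular orientations that a bounding ball does not.

**Remark 2.** Some hypothesis such as (E1) or (E2) is necessary. Take $r=2$, $W=\{0\}$, $U=\{g\}$ with $g\ne0$, and a point whose parabolic path arches over a point obstacle. The clearance is positive, but no plane separates the path from the obstacle. The same path with $r=3$ and $U=\{0\}$ shows that Theorem 3 does not extend to $r=3$.

## V. Conclusion

For convex rigid sets with bounded-input integrator dynamics, we found the exact clearance that continuous controllers can guarantee on an envelope. Filippov NCBFs cannot exceed it, and an explicit smooth CBF approaches it when the controller's authority strictly exceeds the obstacle's. A better guarantee requires committing to a discontinuous choice. Under the hypotheses of Theorem 3, that commitment exchanges a max-min for a min-max and the circumradius for the inradius. The optimum over all controllers remains open for bounded rotation rates, for relative degree above two, and for maneuvering or multiple obstacles.

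## VI. Appendix

**Proof of Lemma 1.** Since $X$ is a product,

$$
p(n,t):=\min_{x\in X}P(x,n,t)=-\sum_{k=0}^{r-1}\frac{t^k}{k!}\sigma_{Z_k}(-n)+\frac{t^r}{r!}a(n)-\sigma_O(n).
$$

This function is continuous. Because $\gamma>\Phi$, the set $J_n=\{t\ge0:p(n,t)<\gamma\}$ is nonempty for every $n$.

Each $J_n$ is an interval. Under (E2), $a(n)\ge0$, so $p(n,\cdot)$ is convex. Under (E1), $\sigma_{Z_k}(-n)\ge0$ for $k\ge1$, so $t^{1-r}\partial_tp$ is nondecreasing on $t>0$. Thus $\partial_tp$ can change sign only once, from negative to positive.

Any $t\in J_n$ also belongs to $J_{n'}$ for all $n'$ near $n$. A partition of unity on $\mathbb S$ therefore gives a continuous $\tau$ with $\tau(n)\in J_n$. By compactness, $\tau$ is bounded and $\max_np(n,\tau(n))<\gamma$.

For a compact convex set $K$, let $y_K(n)$ maximize $n^\top y-\varepsilon\|y\|^2$ over $K$. It is the projection of $n/(2\varepsilon)$ onto $K$, so it is continuous. It also satisfies

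$$
n^\top y_K(n)\ge\sigma_K(n)-\varepsilon\max_{y\in K}\|y\|^2.
$$

Put $\hat z_k(n)=y_{Z_k}(-n)$ and $\hat w(n)=y_W(n)$. By Taylor's formula and $n^\top u\le\sigma_U(n)$, the left side of (7) is at most $p(n,\tau(n))+C'\varepsilon$. The constant $C'$ is independent of $n$, $u(\cdot)$ and $\varepsilon$. Take $\varepsilon$ small. ∎

**Proof of Lemma 2.** We use mod 2 intersection theory [21, Ch. 2, §4]. Let $M$ be a compact manifold without boundary, and let $\Delta$ be a closed submanifold of codimension $\dim M$ in a target manifold. If two smooth maps from $M$ are homotopic and transverse to $\Delta$, their preimages of $\Delta$ have the same parity. By smooth approximation, a continuous map homotopic to a transverse map with an odd preimage must therefore meet $\Delta$.

We restrict to the classical family of products of two reflections [22, §3.D]. For a line $\lambda\in\mathbb{RP}^{N-1}$, let $H_\lambda$ be the reflection in the hyperplane $\lambda^\perp$. Since $N\ge2$, there is a hyperplane reflection $A_i$ fixing $e_i$. Set

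$$
R_i(\lambda)=H_\lambda A_i\in SO(N),\qquad g_i(\lambda)=R_i(\lambda)e_i=H_\lambda e_i.
$$

Every $y\in\mathbb S\setminus\{e_i\}$ has exactly one preimage under $g_i$, namely the line spanned by $e_i-y$. This preimage depends smoothly on $y$, so the differential of $g_i$ is invertible there.

Let $M=\mathbb S\times\mathbb{RP}^{N-1}\times\mathbb{RP}^{N-1}$. Let $\Delta=\{(y,y,y,y):y\in\mathbb S\}$ be the diagonal in the product of four copies of $\mathbb S$. Its codimension is $3(N-1)=\dim M$. Define

$$
F_s(n,\lambda_1,\lambda_2)=(n,\ \mu,\ -Q_1e_1,\ -Q_2e_2),
$$

where $\mu$ and $Q_i$ are evaluated at $(n,R_1(\lambda_1),R_2(\lambda_2),s)$.

The map $F_1$ is homotopic to $F_0$. Since $\mathbb S$ is connected, the hypotheses show that $F_0$ is homotopic to

$$
F_*(n,\lambda_1,\lambda_2)=(n,\ y,\ -g_1(\lambda_1),\ -g_2(\lambda_2))
$$

for any fixed $y\in\mathbb S$. Choose $y\notin\{-e_1,-e_2\}$.

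Then $F_*^{-1}(\Delta)$ is the single point where $n=y$ and $g_1(\lambda_1)=g_2(\lambda_2)=-y$. At that point the image of $dF_*$ consists of all tangent vectors whose second component is zero. This subspace is complementary to the tangent space of $\Delta$, so the intersection is transverse. Hence $F_1$ meets $\Delta$, which is the claim. ∎

**Proof of Lemma 3.** Let $T=\max\tau$. If $z$ meets $O$ on $[0,T]$, we are done. Otherwise let $n(t)$ be the unit vector from the nearest point of $O$ to $z(t)$, which is continuous on $[0,T]$. The function $t-\tau(n(t))$ is nonpositive at $0$ and nonnegative at $T$, so it vanishes at some $t$. With $n=n(t)$,

$$
\operatorname{dist}(z(t),O)=n^\top z(\tau(n))-\sigma_O(n)\le\gamma.\qquad\blacksquare
$$

**Proof of Lemma 4.** The set $K_u=\{z_0+tz_1+su:t\ge0,\ t^2\le2s\}$ is convex. By separation,

$$
\operatorname{dist}(K_u,O)=\Big(\sup_{n\in\mathbb S}\Big[\inf_{y\in K_u}n^\top y-\sigma_O(n)\Big]\Big)_+.
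$$

Moreover,

$$
\inf_{y\in K_u}n^\top y=\inf_{t\ge0}n^\top\big(z_0+tz_1+t^2u/2\big),
$$

where both sides are $-\infty$ if $n^\top u<0$. The right side is nondecreasing in $n^\top u$, and some vertex has $n^\top u=\sigma_U(n)$. Its maximum over the vertices is therefore $\varphi(x,n)+\sigma_O(n)$. Exchanging the maximum over vertices with the supremum over $n$ completes the proof. ∎
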